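# A COUNTING PROOF OF THE QUANTIZED FACTORIZATION THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Diamantaras, Papadimitriou and Goulianas gave sufficient conditions for a noiseless data matrix with $M^n$ distinct columns to be a shifted mixture of $n$ components with $M$ equally spaced levels. We give a short, self-contained proof of their theorem. Starting at one data point and moving once along each basis vector produces $M^n$ points, and hence all the data. Since any basis vector can be used first, the data form a grid. The proof does not need their hypothesis on the frequencies of differences. A separate argument shows that, under their remaining hypotheses, their injectivity condition can be relaxed to the requirement that no two basis vectors be equal or opposite.

***Index Terms*—** quantized matrix factorization, finite alphabets, blind source separation, counting arguments

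## 1. INTRODUCTION

When $n$ sources with $M$ equally spaced levels are mixed linearly, as in multi-level digital transmission, the noiseless observations lie in an affine image of the grid $\{0,\dots,M-1\}^n$. If there are fewer sensors than sources, the grid can be hard to recognize. The main result of Diamantaras, Papadimitriou and Goulianas [1, Theorem 2] certifies its presence when $M^n$ distinct points are observed. Apart from conditions on the basis vectors, it only asks that the data split into $M$ equal layers along each vector separately. The task of a proof is to show that these $n$ splittings fit together.

### 1.1. Relation to prior work

The only earlier proof known to us is the one in [1]. It labels each point by its *signature*, the list of the layers that contain it. It then asserts that points with adjacent signatures differ by a basis vector, extends this to a formula for arbitrary pairs of points, deduces that signatures are distinct, and takes the point of signature zero as the offset. The assertion about adjacent signatures carries the difficulty, and it is stated there without an argument. Example 2 below shows that the formula does not follow from the layer sizes alone.

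Other work on finite alphabets concerns the recovery of a factorization that is assumed to exist. Slawski, Hein and Lutsik [2] treat binary components, and Behr and Munk [3] study identifiability for general alphabets.

Counting one coordinate at a time is a standard device, familiar from the minimum distance of product codes [4]. The closest statement we know appears in Potapov [5, Propositions 2 and 3]. It says that a non-empty subset of a discrete $n$-dimensional cube which meets every axis-parallel line in zero or two points has at least $2^n$ points, with equality exactly when each coordinate takes two values. The equality case of the Loomis–Whitney inequality [6, 7] is similar in spirit. These results concern sets already given in coordinates, and none is invoked below.

In this paper we keep the layers of [1] and replace the subsequent steps with one count of this kind, applied to displacements from a fixed data point. No comparison between the signatures of different points is needed.

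## 2. PROBLEM FORMULATION

Fix $M\ge 2$ and $n\ge 1$, and write
$$\mathcal A_M=\{0,\dots,M-1\},\qquad \mathcal B=\{-(M-1),\dots,M-1\}^n .$$
Let $\mathcal U$ be the set of columns of $\mathbf X\in\mathbb R^{m\times K}$, and let $L=|\mathcal U|$. We seek a *quantized factorization*
$$\mathbf X=\mathbf C\mathbf S+\mathbf b\,\mathbf u_K^T,\qquad \mathbf S\in\mathcal A_M^{\,n\times K},\tag{1}$$
where $\mathbf C=[\mathbf c_1,\dots,\mathbf c_n]\in\mathbb R^{m\times n}$, $\mathbf b\in\mathbb R^m$, and $\mathbf u_K$ is the all-ones vector. Nothing is assumed about the rank of $\mathbf C$.

The differences of distinct elements of $\mathcal A_M^n$ are the non-zero elements of $\mathcal B$. Condition (6) of [1] says that $\mathbf C$ is one-to-one on these. None of them can then map to $\mathbf 0$, since its opposite would too. The condition is therefore equivalent to
$$\mathbf d\mapsto\mathbf C\mathbf d\ \text{ is one-to-one on }\mathcal B.\tag{2}$$

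## 3. ANALYSIS

The two definitions are those of [1].

**Definition 1 (Difference matrix)** *The matrix $\mathbf D_U$ has one column $\mathbf x-\mathbf y$ for each ordered pair of distinct points $\mathbf x,\mathbf y\in\mathcal U$.*

**Definition 2 (Layers)** *For $i=1,\dots,n$ and $j=1,\dots,M-1$, let*
$$S_0^i=\{\mathbf x\in\mathcal U\mid \mathbf x-\mathbf c_i\notin\mathcal U\},\qquad S_j^i=\{\mathbf x\in\mathcal U\mid \mathbf x-\mathbf c_i\in S_{j-1}^i\}.$$

**Theorem 1 ([1, Theorem 2])** *Suppose that*

- *(a) $L=M^n$;*
- *(b) $\mathbf c_1,\dots,\mathbf c_n$ are distinct and non-zero, and each $\pm\mathbf c_i$ occurs $(M-1)M^{n-1}$ times in $\mathbf D_U$;*
- *(c) $\mathbf C$ satisfies (2);*
- *(d) every layer $S_j^i$ has $M^{n-1}$ elements.*

*Then $\mathcal U=\mathbf b+\mathbf C\mathcal A_M^n$ for some $\mathbf b$, and $\mathbf X$ has a factorization (1) with this $\mathbf C$.*

The statement in [1] prints $M^n$ in (d). This is a misprint: no data can satisfy it together with (a), and the proof there uses $M^{n-1}$. Hypothesis (b) will not be needed.

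PROOF. *Step 1: every point has $M$ moves in every direction.* Fix $i$. A point of $\mathcal U$ lies in $S_j^i$ exactly when $\mathbf c_i$ can be subtracted from it $j$ times, but not $j+1$ times, without leaving $\mathcal U$. So these $M$ layers are disjoint, and by (a) and (d) they cover $\mathcal U$. The inclusion $S_j^i\subseteq S_0^i+j\mathbf c_i$ is an equality by (d). Hence, writing $j_i(\mathbf y)$ for the index of the layer that contains $\mathbf y\in\mathcal U$,
$$\mathbf y+t\mathbf c_i\in\mathcal U\quad\text{for all }t\in I_i(\mathbf y):=\mathcal A_M-j_i(\mathbf y).\tag{3}$$
These $M$ values of $t$ all satisfy $|t|\le M-1$.

*Step 2: the count.* Fix $\mathbf x\in\mathcal U$ and let
$$\mathcal T=\{\mathbf d\in\mathcal B\mid \mathbf x+\mathbf C\mathbf d\in\mathcal U\}.$$
By (a) and (c), $|\mathcal T|\le M^n$.

Choose any $i$. Starting from $\mathbf d=\mathbf 0$, assign the $n$ coordinates of $\mathbf d$ one at a time, in a fixed order that begins with $i$. When the turn of coordinate $p$ comes, give it any of the $M$ values in $I_p(\mathbf x+\mathbf C\mathbf d)$, where $\mathbf d$ is the current vector. By (3), the vector stays in $\mathcal T$. Each coordinate is assigned only once, so the $M^n$ sequences of choices give $M^n$ different vectors. These must be all of $\mathcal T$. Since coordinate $i$ was assigned first, every $\mathbf d\in\mathcal T$ has $d_i\in I_i(\mathbf x)$.

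As $i$ was arbitrary,
$$\mathcal T\subseteq I_1(\mathbf x)\times\dots\times I_n(\mathbf x)=\mathcal A_M^n-\mathbf j(\mathbf x),$$
where $\mathbf j(\mathbf x)=[j_1(\mathbf x),\dots,j_n(\mathbf x)]^T$. Both sides have $M^n$ elements, so they are equal. By (a) and (c) again,
$$\mathcal U=\mathbf x+\mathbf C\mathcal T=\mathbf b+\mathbf C\mathcal A_M^n,\qquad \mathbf b=\mathbf x-\mathbf C\,\mathbf j(\mathbf x).\tag{4}$$
Writing each column of $\mathbf X$ as $\mathbf b+\mathbf C\mathbf s$ with $\mathbf s\in\mathcal A_M^n$ gives (1). ■

This completes the proof of the main theorem, and the rest of the section is supplementary. The vector $\mathbf j(\mathbf x)$ is the signature of [1]. The facts behind the extraction algorithm of that paper now follow from (4).

**Corollary 1** *Assume (a), (c) and (d). Then:*

1. *The point $\mathbf b+\mathbf C\mathbf s$ has signature $\mathbf s$, for every $\mathbf s\in\mathcal A_M^n$.*
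2. *Hypothesis (b) holds, and every column of $\mathbf D_U$ other than the $\pm\mathbf c_i$ occurs less often than they do.*
3. *For the given $M$ and $n$, the factorization (1) is unique up to permuting the components and reversing their levels, $s_i\mapsto M-1-s_i$.*

PROOF. Let $\mathbf e_i$ denote the $i$-th unit vector. For $\mathbf s,\mathbf s'\in\mathcal A_M^n$, condition (2) shows that $\mathbf C(\mathbf s-\mathbf s')=\mathbf c_i$ only if $\mathbf s'=\mathbf s-\mathbf e_i$. So $\mathbf c_i$ can be subtracted from $\mathbf b+\mathbf C\mathbf s$ exactly $s_i$ times within $\mathcal U$, which is the first claim.

For the second we count as in [1, Theorem 1]. By (2) and (4), the columns of $\mathbf D_U$ take the distinct values $\mathbf C\mathbf d$, $\mathbf d\in\mathcal B\setminus\{\mathbf 0\}$, with multiplicities $\prod_i(M-|d_i|)$. The largest of these is $(M-1)M^{n-1}$, attained precisely at the vectors $\pm\mathbf e_i$.

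For the third, take another factorization with factors $\mathbf C',\mathbf S',\mathbf b'$. By (a), the map $\mathbf s\mapsto\mathbf b'+\mathbf C'\mathbf s$ is a bijection from $\mathcal A_M^n$ onto $\mathcal U$. Hence each column of $\mathbf C'$ occurs at least $(M-1)M^{n-1}$ times in $\mathbf D_U$, and no two columns are equal or opposite. By the second claim, $\mathbf C'=\mathbf C$ after a permutation and reversals. Computing the centroid of $\mathcal U$ gives $\mathbf b'=\mathbf b$, and then (2) gives $\mathbf S'=\mathbf S$. ■

A somewhat longer argument weakens (c). It starts from a smallest data point, as does the recovery procedure in [3].

**Theorem 2** *The conclusion of Theorem 1 holds if (a) and (d) hold and $\mathbf c_i\ne\pm\mathbf c_p$ whenever $i\ne p$.*

PROOF. Each $\mathbf c_i$ is non-zero because $S_0^i\neq\emptyset$. Call a maximal arithmetic progression in $\mathcal U$ with step $\mathbf v$ a *$\mathbf v$-run*. Step 1 used only (a) and (d). It shows that every $\mathbf c_i$-run has exactly $M$ points, and that $j_i$ records the position of a point in its run.

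Fix $i\neq p$, and let $\mathcal V$ consist of the points reachable from a given point of $\mathcal U$ by steps $\pm\mathbf c_i,\pm\mathbf c_p$ within $\mathcal U$. It is a union of whole runs in each of the two directions. Order $\mathbb R^m$ lexicographically, and name the two positive vectors among $\pm\mathbf c_i,\pm\mathbf c_p$ so that $\mathbf 0<\mathbf v<\mathbf w$.

The least point $\mathbf y$ of $\mathcal V$ begins a $\mathbf v$-run, so $\mathbf y+M\mathbf v\notin\mathcal V$. Neither $\mathbf y-\mathbf w$ nor $\mathbf y+M\mathbf v-\mathbf w$ lies in $\mathcal V$: the first is less than $\mathbf y$, and the second would end a $\mathbf w$-run beginning at $\mathbf y+M(\mathbf v-\mathbf w)<\mathbf y$. The $M-1$ positions $\mathbf y+t\mathbf v-\mathbf w$, $0<t<M$, between them are too few to hold a $\mathbf v$-run, so none of them lies in $\mathcal V$ either. Thus each $\mathbf y+t\mathbf v$, $t\in\mathcal A_M$, begins a $\mathbf w$-run, and
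$$\mathbf y+\mathcal A_M\mathbf v+\mathcal A_M\mathbf w\subseteq\mathcal V .$$
The rows and columns of this array have $M$ points, so they are whole runs and the array is all of $\mathcal V$. It follows that a step $\pm\mathbf c_p$ within $\mathcal U$ leaves $j_i$ unchanged.

Starting from any $\mathbf x\in\mathcal U$, we can therefore change the signature, entry by entry, to any $\mathbf s\in\mathcal A_M^n$. We arrive at $\mathbf x+\mathbf C(\mathbf s-\mathbf j(\mathbf x))\in\mathcal U$. These $M^n$ points have different signatures, so by (a) they exhaust $\mathcal U$. ■

## 4. EXAMPLES

All three examples have a single sensor, $m=1$.

**Example 1 (The count).** Let $M=3$, $\mathbf C=[3\ \ 5]$ and $\mathcal U=\{0,3,5,6,8,10,11,13,16\}$, and start at $x=11$. Moving first with step $3$ gives $5,8,11$. Moving next with step $5$ gives
$$\{0,5,10\},\quad\{3,8,13\},\quad\{6,11,16\}.$$
All nine points have been reached, so $d_1\in\{-2,-1,0\}$ throughout $\mathcal T$. The other order passes through $6,11,16$ and shows that $d_2\in\{-1,0,1\}$. Equation (4) gives $b=11-2\cdot3-1\cdot5=0$.

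**Example 2 (Hypothesis (c) cannot simply be deleted).** Let $M=2$, $\mathbf C=[1\ \ {-1}]$ and $\mathcal U=\{0,1,3,4\}$. Then (a), (b) and (d) hold. However, $\mathbf C\mathcal A_2^2$ has only three elements, so there is no factorization with this $\mathbf C$. The points $0$ and $3$ have the same signature.

**Example 3 (Theorem 2 covers more cases).** Let $M=2$, $\mathbf C=[4\ \ 5\ \ 7]$ and $\mathcal U=\{0,4,5,7,9,11,12,16\}$. The hypotheses of Theorem 2 hold, but (2) fails because $4+5-7=-5+7$.

## 5. CONCLUSIONS

The factorization theorem of [1] follows from a single count. The equal layers provide $M$ choices in each of $n$ directions, and injectivity together with $L=M^n$ shows that these choices account for all the data. The freedom to choose the first direction then forces a grid. Under these hypotheses, the frequency condition and uniqueness up to permutation and level reversal are consequences. All our results assume exact data with $L=M^n$, and we make no claim about noisy or incomplete observations.

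## 6. REFERENCES

[1] K. Diamantaras, Th. Papadimitriou, and K. Goulianas, "Analyzing data into quantized components," in *Proc. IEEE ICASSP*, 2014.

[2] M. Slawski, M. Hein, and P. Lutsik, "Matrix factorization with binary components," in *Advances in Neural Information Processing Systems*, 2013, arXiv:1401.6024.

[3] M. Behr and A. Munk, "Identifiability for blind source separation of multiple finite alphabet linear mixtures," arXiv:1505.05272, 2015.

[4] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977, ch. 18.

[5] V. N. Potapov, "Multidimensional Latin bitrade," arXiv:1104.1295, 2011.

[6] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, pp. 961–962, 1949.

[7] D. Ellis, E. Friedgut, G. Kindler, and A. Yehudayoff, "Geometric stability via information theory," *Discrete Analysis*, 2016, arXiv:1510.00258.
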